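# Private Cooperative Verification on Hypertrees: Zero Leakage Is Decidable, Vanishing Leakage Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents in a multiply sectioned Bayesian network (MSBN) verify their interfaces by passing messages along a hypertree, and should disclose no more than their vendors permit. We ask when this is possible. Inputs are finite and communication is synchronous. Agents follow the protocol, do not collude, share no prior keys, and have unlimited computing power. For zero leakage, we give an exact criterion for every connected network, testable in time polynomial in the table of the task. If error and leakage need only be arbitrarily small, with no bound on the number of rounds, then no effective criterion exists. Whether a given function can be computed in this sense is undecidable on a fixed tree of eight agents. Whether the d-sepset condition can be verified under a given disclosure policy is undecidable on a fixed hypertree of ten agents. Both trees have radius two. On stars the problem is decidable. **keywords:** MSBN, multiagent, verification, private computation, undecidability.

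## 1 Introduction

A multiagent system is often assembled from agents built by different vendors. Before it is used, the agents must check that their models fit together, and each vendor wants the check to expose little of its design. For MSBNs, where agents communicate along a hypertree (Xiang and Lesser, 2003), Xiang and Chen (2002) gave a message passing method that verifies the d-sepset condition on agent interfaces. Their messages still disclose something about the parents of shared nodes. This raises a general question: given a statement of what each agent may learn, can the agents complete the task within it?

Several lines of work bear on this question. Xiang and Alshememry (2018) reduce the privacy loss in constructing an agent organization. Kearns et al. (2007) make belief propagation private by cryptographic means. Without computational assumptions, three or more fully connected agents can compute every function privately against a single curious agent (Ben-Or et al., 1988), and this extends to 2-connected networks. For two agents, the privately computable functions were characterized by Kushilevitz (1992), and allowing vanishing leakage does not enlarge the class (Maji et al., 2009; Künzler et al., 2009).

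A hypertree is not 2-connected. Bläser et al. (2006) treated non-degenerate Boolean functions on such networks. The closest work is that of Beimel (2007). He characterized the private functions for networks with one separating vertex and no leaves, and reduced arbitrary networks to trees. For trees he obtained some necessary and some sufficient conditions. To our knowledge, an exact characterization has remained open.

We settle this problem for finite inputs and non-colluding agents who follow a synchronous protocol.

- With zero leakage, one deterministic propagation algorithm achieves everything that any randomized protocol can achieve on a tree (Theorem 3). This yields a characterization for all connected networks (Corollary 4).
- With vanishing leakage, the problem is decidable on stars (Theorem 7) and undecidable on a fixed tree of radius two (Theorem 15).

The last statement is the main result. It needs no coalitions, and holds for total deterministic functions with one common output.

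Sections 2 and 3 introduce the model. Section 4 treats zero leakage, and Sections 5 to 7 treat vanishing leakage.

## 2 Overview of the model

In an MSBN, agents $A_0,\dots,A_n$ hold local DAGs and form the nodes of a tree, the *hypertree*. A variable in several local DAGs is *public*, and the others are *private*. A public node is a *d-sepnode* if one local DAG contains all its parents. The *d-sepset condition* requires this of every public node. We regard a local DAG as one kind of finite input.

**Definition 1** *Let $X\subseteq X_0\times\dots\times X_n$, with each $X_i$ finite. On input $x\in X$, agent $A_i$ holds $x_i$. A **policy** gives each agent a partition $\mathcal P_i$ of $X$, with $x_i$ constant on each block. A **task** is a policy together with required outputs $f_i(x)$, where $f_i$ is constant on the blocks of $\mathcal P_i$.*

Agent $A_i$ may learn which block of $\mathcal P_i$ contains $x$. We write $x\sim_i x'$ for inputs in the same block. A function $f$ on the full product defines a **standard task**: every agent outputs $f(x)$, and $A_i$ may learn only $(x_i,f(x))$.

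A *protocol* is a fixed finite sequence of steps. At each step a designated agent sends a neighbor a message, possibly blank, from a finite alphabet. An agent's *history* lists the messages that it has sent and received, step by step. Its messages and its output are drawn from laws determined by its input and history. Agents may also remember private coins. This changes nothing, because the law of an agent's coins given its input and history does not depend on the other inputs.

**Definition 2** *The **error** of a protocol is the largest probability, over inputs, that some output is wrong. Its **leakage** is the largest total variation distance between the histories of an agent $A_i$ on inputs $x\sim_i x'$. A task is **perfectly private** if some protocol has zero error and leakage. It is **statistically private** if, for every $\varepsilon>0$, some protocol has error and leakage at most $\varepsilon$.*

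## 3 The issue of private verification

Consider the hyperchain $\langle A_1,A_0,A_2\rangle$. Agent $A_0$ shares a node $v_j$ with $A_j$ and has a private parent of it, for $j=1,2$. Let $\omega_j=1$ if $A_j$ also has a private parent of $v_j$, and $\omega_j=0$ otherwise. Then $v_j$ is a d-sepnode exactly when $\omega_j=0$.

Suppose a directed path through private nodes of $A_0$ joins the two nodes, and let $v_c$ be the upstream one. The agents must report either "valid", or $c$ together with the first non-d-sepnode on the path.

Agent $A_0$ can ask $A_c$ for its bit, and ask the other agent only if that bit is 0. On a valid input, however, each neighbor then learns $c$ from the time at which it is asked. The remedy is to ask at times $t$ and $t+1$, with $t$ uniform in $\{1,\dots,N\}$, and to announce the report at a fixed later time. The leakage is at most $1/N$.

Section 4 shows that zero leakage is impossible here. Thus the two notions of privacy, which agree for two agents, already differ for three.

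## 4 Cooperation with zero leakage

For partitions of $X$, let $\vee$ denote the common refinement. Let $\wedge$ denote the finest common coarsening, which is the common information of Gács and Körner (1973). A function is constant on the blocks of $\mathcal K\wedge\mathcal P$ exactly when it is constant on the blocks of both partitions.

**Algorithm 1 (PropagatePermittedKnowledge)** *Let $\mathcal K_i$ initially be the partition by the value of $x_i$. While there are adjacent agents $A_i,A_j$ such that $\mathcal K_j$ does not refine $\mathcal K_i\wedge\mathcal P_j$:*

1. *$A_i$ sends $A_j$ the name of the block of $\mathcal K_i\wedge\mathcal P_j$ that contains $x$.*
2. *$\mathcal K_j$ is replaced by $\mathcal K_j\vee(\mathcal K_i\wedge\mathcal P_j)$.*

The schedule depends only on the policy. Let $\mathcal K_i^*$ denote the final partitions.

**Theorem 3** *For a task on a tree, the following are equivalent.*

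1. *Some protocol has zero leakage and error less than $1/2$.*
2. *Each $f_i$ is constant on the blocks of $\mathcal K_i^*$.*
3. *Some deterministic protocol has zero leakage and zero error.*

Proof: Throughout Algorithm 1, each agent knows its block of $\mathcal K_i$, and that block determines its history. Moreover $\mathcal P_i$ always refines $\mathcal K_i$. Hence (2) implies (3), which implies (1).

Take any protocol with zero leakage. We show by induction on the steps that the law of each agent's history is constant on the blocks of its partition $\mathcal K_i^*$.

Suppose $A_i$ sends $m$ to $A_j$, and let $\tau$ be the earlier traffic on their link. The claim persists for $A_i$, because $x_i$ is constant on each block. The law of $(\tau,m)$ is therefore constant on the blocks of $\mathcal K_i^*$. By zero leakage, it is also constant on those of $\mathcal P_j$. Since the algorithm has stopped, it is constant on those of $\mathcal K_j^*$.

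For fixed $x$, the probability of all messages so far is a product of two factors, one for each side of the link. The factors share only $\tau$, and the factor on the side of $A_j$ does not involve $m$. So for a history $h$ of $A_j$ containing $\tau$,
$$P_x(h,m)=P_x(h)\,P_x(\tau,m)/P_x(\tau),$$
with value 0 if $P_x(\tau)=0$. Each term on the right is constant on the blocks of $\mathcal K_j^*$. This completes the induction.

The output law of $A_i$ is thus constant on each block. If the error is below $1/2$, so is $f_i$. □

In Section 3, $A_0$ may not learn $\omega_1$ when $c=2$ and $\omega_2=1$, so $\mathcal K_1\wedge\mathcal P_0$ is trivial. Also $A_1$ may not learn $c$ on valid inputs, so $\mathcal K_0\wedge\mathcal P_1$ is trivial. The other link is symmetric. The algorithm sends nothing, and the task is not perfectly private.

For a connected network $H$, form a tree $H^*$ as follows. In each maximal 2-connected subgraph with at least three agents, replace the links by a new *hub* adjacent to all its members. A hub has no input or output and may learn everything. The next reduction is in the spirit of Beimel (2007).

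**Corollary 4** *A task is perfectly private on $H$ if and only if condition (2) of Theorem 3 holds on $H^*$.*

Proof: Hubs can relay the messages of any protocol on $H$, which gives necessity.

For sufficiency, we use the known fact that every standard task is perfectly private on a 2-connected network of at least three agents (see Beimel, 2007). The output can be confined to one agent by having that agent supply a uniform mask.

Run Algorithm 1 for $H^*$, with members keeping the messages that they would send to a hub. Each message from a hub is a function of these, and the members compute it privately for its addressee. The law of an agent's history then depends only on its input and its history in $H^*$. □

## 5 Processing terminal agents

We turn to vanishing leakage. We first show that the leaves of the tree need only answer questions.

### 5.1 Polled protocols

For a leaf $\ell$, let its neighbor keep a *candidate set*, initially $X_\ell$. A *question* is a partition of the candidate set into at least two blocks. At the next step the leaf names the block containing $x_\ell$, which becomes the candidate set.

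A protocol is **polled** if the only nonblank messages on a leaf's link are questions, answers, and a final table mapping the leaf's input to its output. In a polled protocol with leakage $\varepsilon$:

> **(S)** If $A_i$ is the neighbor of $\ell$ and $x\sim_i x'$, then on input $x$ the probability that a question separates $x_\ell$ from $x'_\ell$ is at most $\varepsilon$.

Indeed, the answer would exclude $x'_\ell$, which never happens on input $x'$.

Write $H^2(p,q)=1-\sum\sqrt{pq}=\frac12\|\sqrt p-\sqrt q\|_2^2$. Recall that $H^2\le \mathrm{TV}\le\sqrt2H$, where TV is total variation distance. The next lemma is a discrete form of standard bounds for Hellinger processes (Jacod and Shiryaev, 2003).

**Lemma 5** *Let laws $P,Q$ on finite sequences be generated by conditional laws $p_t,q_t$ defined on all prefixes. Let $\eta$ be the sum of $H^2(p_t,q_t)$ along a sequence.*

1. *If $\eta\le\gamma^2$ on every sequence, then $\mathrm{TV}(P,Q)\le\sqrt2\gamma$.*
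2. *If $\mathrm{TV}(P,Q)\le\varepsilon$, then $P(\eta>\delta^2)\le\varepsilon+\varepsilon/\delta^2$.*

Proof: At step $t$, the sum $\sum\sqrt{PQ}$ over prefixes decreases by $\sum\sqrt{PQ}\,H^2(p_t,q_t)$. Since $\sqrt{PQ}\le(P+Q)/2$, we get $H^2(P,Q)\le(E_P\eta+E_Q\eta)/2$. This proves (1).

Since $(1-a)e^a\le1$, induction gives $\sum\sqrt{PQ}\,e^\eta\le1$. Hence $\sum\sqrt{PQ}\,\eta\le H^2(P,Q)\le\varepsilon$. Every event $E$ satisfies $P(E)\le\varepsilon+\sum_E\sqrt{PQ}$, and (2) follows. □

**Proposition 6** *Fix a policy on a tree of at least three agents. A protocol with leakage at most $\varepsilon\in(0,1)$ can be replaced by a polled protocol with leakage $O(\varepsilon^{1/3})$. On each input, the joint law of the outputs changes by $O(\varepsilon^{1/3})$. The constants do not depend on the number of steps.*

Proof: Put $\delta=\varepsilon^{1/3}$ and $\nu=\max|X_i|$. Let leaf $\ell$ speak at step $t$, with law $p_t^r$ when its input is $r$. This law depends on the earlier traffic on its link. Define
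$$d_t(r,r')^2=\sum H^2(p_s^r,p_s^{r'}),$$
summed over the steps $s\le t$ at which $\ell$ speaks. Then $d_t$ is a pseudometric, is nondecreasing in $t$, and is known to the neighbor before step $t$.

Join $r,r'$ when $d_t(r,r')\le\delta$, and call the connected components *clusters*. Clusters only split as time passes, and have diameter at most $\nu\delta$.

In the new protocol the neighbor simulates the link internally. Before step $t$, if the candidate set has split into several clusters, it asks which one contains $x_\ell$. It then draws the leaf's message using the least element of that cluster as input. At the end it draws the table from the leaf's output laws for the simulated traffic.

Compare the real and simulated runs on one input. The steps that use a given representative contribute at most $(\nu\delta)^2$ to $\eta$, as one sees by considering the last of them. So each leaf contributes at most $\nu^3\delta^2$. By Lemma 5(1), the two runs are within distance $O(\delta)$.

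A leaf's new history is generated from its own input and its simulated traffic, so its leakage is $O(\delta)$. Any other agent $A_i$ sees its simulated history and the clusters of its adjacent leaves. Let $x\sim_i x'$, and apply Lemma 5(2) to the real traffic on the link to such a leaf. Except with probability $O(\delta)$, we have $d_t(x_\ell,x'_\ell)\le\delta$ throughout, so the two inputs give the same clusters. The leakage to $A_i$ is therefore $O(\delta)$ as well. □

### 5.2 Cooperation in a hyperstar

Let $A_0$ be adjacent to all other agents, with $n\ge2$. A *plan* is a deterministic decision tree that reads $x_0$, asks questions, and ends with an output for $A_0$ and a table for each leaf. Each question shrinks a candidate set, so there are finitely many plans.

A plan is *admissible* if it is correct on all inputs and inputs $x\sim_0x'$ reach the same terminal. The *record* of a leaf is its sequence of questions and answers, followed by its table.

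**Theorem 7** *A task on such a star is statistically private if and only if some distribution on admissible plans gives each leaf $A_i$ the same law of records on any two inputs $x\sim_i x'$. This condition is a finite linear program.*

Proof: Take polled protocols with error and leakage tending to 0. Fixing the center's coins and ignoring time gives a random plan. By (S) and a union bound, it is admissible with probability tending to 1. Any limit point of the laws of these plans is the required distribution.

Conversely, let $L$ bound the number of questions. For every $\varepsilon>0$ there is a bounded random integer sequence $t_1<\dots<t_L$ such that any two subsequences of equal length have laws within $\varepsilon$ (Gravin et al., 2022, Lemma 2.4). Hiding order by such random times goes back to Jakobsen et al. (2016).

The center draws a plan and, independently, this sequence. It asks its $k$th question in period $t_k$, and sends the tables at a fixed final time. There is no error and no leakage to the center. A leaf's history is within $\varepsilon$ of its record timed by an initial segment of the sequence. Its leakage is thus at most $2\varepsilon$. □

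## 6 Computing with beliefs

A leaf knows its input exactly. An internal agent may have only a noisy picture of its branch. We shall use this to make the center's beliefs about two branches run a counter machine. This section supplies the geometry.

A **bimartingale** (Aumann and Hart, 1986) is a random walk down a finite tree labeled by points of $\mathbb R^d\times\mathbb R^d$. Each point is the mean of its children, and each split changes only one of the two factors. Any split can be carried out by binary splits. A function is *biconvex* if it is convex in each factor. Its expectation cannot decrease along a bimartingale. Basu et al. (2022) used this kind of geometry for two-party protocols with randomized outputs.

For a finite set $K$, the *cost* of a bimartingale is the expected distance from its end point to $K$. Let $V(z)$ be the infimum of the costs from $z$, and put $Z=\{z:V(z)=0\}$. By translation, $V$ is 1-Lipschitz. By convexity, it is at least the distance to the convex hull of $K$. Hence $Z$ is a compact subset of that hull.

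**Proposition 8** *From a deterministic two-counter machine, one can compute a rational polytope $\Omega\subset\mathbb R^d$ with 0 in its interior, and a nonempty set $K$ of pairs of its vertices, such that:*

1. *If the machine runs forever from empty counters, then bimartingales from $(0,0)$ within $\Omega\times\Omega$ end in $K$ with probability arbitrarily close to 1.*
2. *If it halts, then $(0,0)\notin Z$.*

### 6.1 A locality principle

The following is a version of the locality principle for directionally convex hulls (Matoušek, 2001; Kirchheim, 2003).

**Lemma 9** *Let $N$ be compact and $z\in Z\cap N$. There is a probability measure $\mu$ on $(K\cap N)\cup(Z\cap\partial N)$ with $\phi(z)\le\int\phi\,d\mu$ for every continuous biconvex $\phi$.*

Proof: Let $g=\min\{\mathrm{dist}(\cdot,K),\,V+\mathrm{dist}(\cdot,\partial N)\}$. We claim that a bimartingale of cost $c$ from a point of $N$ can be replaced by one within $N$, from the same point, whose end point has $Eg\le c$.

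Use induction on depth, the case of depth 0 being clear. Let the first split lead to $z_1,z_2$, with remaining costs $c_1,c_2$. If both points lie in $N$, apply the hypothesis to each. Otherwise interpolate $c_1,c_2$ affinely along the segment. The interpolant equals $c$ at the start and bounds $V$ from above. Apply the hypothesis to any $z_i\in N$. Replace any $z_i\notin N$ by a point of $\partial N$ between it and the start, and stop there. This proves the claim.

Now let $c\to0$ and take a weak limit of the end laws. It is supported on the zeros of $g$ in $N$. □

Taking $N$ to be a large ball shows that a continuous biconvex function which is at most 0 on $K$ is at most 0 on $Z$.

### 6.2 Balanced programs

A *program* is a finite directed graph with the following data. Each vertex $q$ has a rational affine map $G_q$ of $\mathbb R^2$, whose linear part $M_q$ is diagonal with positive entries. The out-neighbors of $q$ are partitioned into *options*. Each option $o$ at $q$ has a compact rational box $B_o$, its *guard*.

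The program is **balanced** if $\frac1{|o|}\sum_{w\in o}M_w=2M_q^{-1}$ for every option $o$ at every $q$. There are then constants $c_o$ such that, for all $b$,
$$G_q^{-1}(b)=\frac{c_o}2+\frac1{2|o|}\sum_{w\in o}G_w(b).\tag{1}$$

A set of pairs $(q,b)$ is *viable* if each member has an option $o$ at $q$ such that $b\in B_o$ and all pairs $(w,G_w(b))$, $w\in o$, are members. A pair is viable if it belongs to a viable set.

**Lemma 10** *From the machine one can compute a balanced program and an arc $p_0\to q_0$ such that $(q_0,(1,1))$ is viable exactly when the machine runs forever. The underlying undirected multigraph is bipartite and has no cycle of length at most 4.*

Proof: We first build a device that restores balance. For a positive rational diagonal matrix $D$, take a vertex $z$ with $G_z(b)=Db$. For each $e\in\{0,6\}^2$, give it the option $\{z_e\}$ with guard $\{b:2b-e\in[0,6]^2\}$, where $G_{z_e}(b)=D^{-1}(2b-e)$. Give $z_e$ the single option $\{z\}$ with guard $D^{-1}[0,6]^2$. This device is balanced, and $(z,b)$ is viable for every $b\in[0,6]^2$.

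As is usual in piecewise affine simulations, store a counter value $k$ as a power, here $(2/3)^k$. A transition $t$ multiplies the stored pair by a diagonal matrix $M_t$ with entries in $\{2/3,1,3/2\}$. Its test is a box in $[0,1]^2$, since zero means "equal to 1" and nonzero means "at most $2/3$".

Make each transition $t$ a vertex with $G_t(b)=M_tb$. Include a dummy transition $q_0$ into the initial state, with the identity matrix. We may assume that the machine makes at least one move. For each transition $t'$ leaving the state entered by $t$, give $t$ the option $\{t',z\}$, guarded by the test of $t'$. Here $z$ starts a fresh device with $D=4M_t^{-1}-M_{t'}$. The diagonal entries of $D$ lie in $(0,6)$. So the option is balanced and its second branch is always viable. Thus viability of $(q_0,(1,1))$ means an infinite run. Add a vertex $p_0$ with $G_{p_0}(b)=2b$ and the single option $\{q_0\}$, guarded by $[0,1]^2$.

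Finally, pass to a covering graph. With $E$ the set of arcs, use vertices $(q,g)$ for $g\in\mathbb Z_6^E$. Lift each arc $e:q\to w$ to $(q,g)\to(w,g+1_e)$, and copy the maps, options and guards. Balance and viability are preserved. The parity of the sum of $g$ gives two color classes of equal size.

A cycle of length at most 4 would use each original arc equally often in both directions. No two consecutive steps can cancel, since they would use the same lifted arc. This leaves the pattern $efe^{-1}f^{-1}$ with distinct arcs, which needs two loops at one vertex. The original graph has no such pair. Take any lift of $p_0\to q_0$. □

### 6.3 From programs to bimartingales

Assign one factor to each color class. A point of a factor is $(u,a)$, where $u$ is indexed by the class and $a\in\mathbb R^2$. When discussing an arc $p\to q$, we write points as $(u,a;v,b)$, with the factor of $p$ first. Let $e_p$ be a unit vector and $\bar e_o=\frac1{|o|}\sum_{w\in o}e_w$. Let $K$ consist of the points
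$$(2e_p-\bar e_o,\;c_o;\;e_q,\;b)$$
for all arcs $p\to q$, options $o$ at $q$, and corners $b$ of $B_o$. Put
$$z(p,q,b)=(e_p,\,G_q^{-1}(b);\,e_q,\,b).$$

Suppose $(q,b)$ is viable through option $o$. By (1), the first factor of $z(p,q,b)$ can be split into $(2e_p-\bar e_o,c_o)$ with probability $1/2$, and $(e_w,G_w(b))$ with probability $1/(2|o|)$ for each $w\in o$. In the first case, splitting $b$ into corners reaches $K$. In the other cases we are at $z(q,w,G_w(b))$ and can repeat with the factors exchanged. After $r$ repetitions we have reached $K$ with probability $1-2^{-r}$. Since guards are bounded, all points lie in a computable cube.

The converse must allow for arbitrary bimartingales and their limits.

**Lemma 11** *If $z(p,q,b)\in Z$, then $(q,b)$ is viable.*

Proof: *Step 1: the control coordinates.* On $Z$, the entries of $u$ sum to 1, as do those of $v$. Let $C_q$ be the convex hull of the points $2e_p-\bar e_o$, for $p\to q$ and $o$ an option at $q$, and the points $e_w$, for $q\to w$. Its members are supported on the neighbors of $q$. On $K$,
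$$v_q>0\ \Longrightarrow\ u\in C_q.\tag{2}$$
This extends to $Z$, because $\max(v_q,0)\,\mathrm{dist}(u,C_q)$ is biconvex. If $C_q$ is empty, use the function $v_q$ instead. The symmetric statement holds too. We deduce that on $Z$,
$$v_q\ge1\ \Longrightarrow\ v=e_q,\ \text{ or }\ u=e_w\text{ for some }q\to w.\tag{3}$$

Suppose $v_q\ge1$ and $v\ne e_q$. Then $v_{q'}\ne0$ for some $q'\ne q$. Any $p$ with $u_p>0$ has $v\in C_p$, and so is adjacent to both $q$ and $q'$. As there is no 4-cycle, exactly one such $p$ exists.

If $p\to q$, then $e_q$ is the only generator of $C_p$ with positive $q$-coordinate. This forces $v=e_q$, a contradiction. So $q\to p$, and $u$ is positive on no in-neighbor of $q$. Since $u\in C_q$, it is a mixture of the $e_w$ alone, and hence $u=e_p$. This proves (3).

*Step 2: one move.* Let $Z_q$ be the set of $(a,b)$ with $(e_p,a;e_q,b)\in Z$ for some arc $p\to q$. Fix such a point. Apply Lemma 9 to the part of a large ball where $v_q\ge1/2$ and $u_w\le1-\delta$ for all $q\to w$.

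By (3), points of $Z$ in this region have $v_q\le1$, with equality only if $v=e_q$. The mean of $v_q$ is 1, so $v=e_q$ almost surely. Let $\delta\to0$ and take a weak limit. We obtain a random point $(u,a';e_q,b')\in Z$ that lies in $K$ or has some $u_w=1$. Every function affine in each factor has mean equal to its value at the starting point.

By (2), $u_w=1$ implies $u=e_w$. For an in-neighbor $p'\ne p$ of $q$, the coordinate $u_{p'}$ is nonnegative with mean 0, so it vanishes. Hence almost surely one of the following events occurs:

- $E_o$: $u=2e_p-\bar e_o$, $a'=c_o$ and $b'\in B_o$.
- $E_w$: $u=e_w$ and $(b',a')\in Z_w$.

Put $\lambda_o=2P(E_o)$. The mean of $u_p$ gives $\sum\lambda_o=1$. For $w\in o$, both $u_w$ and $u_wb'$ have mean 0. Therefore $P(E_w)=\lambda_o/(2|o|)$, and when $\lambda_o>0$,
$$E[b'\mid E_w]=E[b'\mid E_o]=:b_o\in B_o.$$
The mean of $b'$ gives $\sum\lambda_ob_o=b$.

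*Step 3: $a=G_q^{-1}(b)$ on $Z_q$.* By (1) and Step 2,
$$a-G_q^{-1}(b)=\sum_o\frac{\lambda_o}{2|o|}\sum_{w\in o}E[a'-G_w(b')\mid E_w].$$
Work in one of the two coordinates, and let $m_q$ be the corresponding diagonal entry of $M_q$. Let $\Delta$ be the maximum of $\sqrt{m_q}\,|a-G_q^{-1}(b)|$ over all $q$ and all $(a,b)\in Z_q$. On $E_w$,
$$|a'-G_w(b')|=m_w|b'-G_w^{-1}(a')|\le\sqrt{m_w}\,\Delta.$$
By balance and concavity, the average of $\sqrt{m_w}$ over an option is at most $\sqrt{2/m_q}$. Hence $\Delta\le\Delta/\sqrt2$, and $\Delta=0$.

*Step 4: the waiting factor does not move.* By Step 3, $a'=G_w(b)+M_w(b'-b)$ on $E_w$. Using (1) again,
$$0=E\langle a',b'-b\rangle=\sum_o\lambda_o\langle G_q^{-1}(b),b_o-b\rangle+\sum_wE\big[1_{E_w}\langle M_w(b'-b),b'-b\rangle\big].$$
The first sum is 0, and each $M_w$ is positive definite. So $b'=b$ almost surely on each $E_w$.

Choose $o$ with $\lambda_o>0$. Then $b=b_o\in B_o$, and $(b,G_w(b))\in Z_w$ for all $w\in o$. Thus $\{(q,b):(G_q^{-1}(b),b)\in Z_q\}$ is a viable set. □

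Proof of Proposition 8: Translate $z(p_0,q_0,(1,1))$ to the origin. Let $\Omega_0$ be a rational cube centered at 0 that contains both factors of all points used in the construction before Lemma 11. It remains to turn the targets into vertices.

Add a coordinate for each point $k$ that occurs as a factor in $K$. Let $\Omega$ be the convex hull of $\Omega_0\times\{0\}$ and the points $(k,\pm e_k)$. These points are vertices, and 0 is interior. Replace each $(k,k')\in K$ by the four pairs $((k,\pm e_k),(k',\pm e_{k'}))$.

An old bimartingale reaches the new targets by two further splits, which gives (1). A new bimartingale projects to an old one of no greater cost, so Lemmas 10 and 11 give (2). □

## 7 Private verification in a general hypertree

Fix $\Omega$ and $K$ from Proposition 8. We design a policy under which the center may learn the average of two hidden vectors in each of two branches. Until the center reaches a decision, each branch will be able to inspect only one of its two vectors.

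### 7.1 The policy

Let $\Omega^\circ=\{r:1+\langle a,r\rangle\ge0\text{ for all }a\in\Omega\}$. This is a rational polytope with 0 in its interior. Say that $r$ **blocks** a vertex $k$ of $\Omega$ if $1+\langle k,r\rangle=0$. The vertices of $\Omega^\circ$ that block $k$ span $\mathbb R^d$.

Choose $m$ so that the affine dependences among the vertices of $\Omega^\circ$ are spanned by equalities between sums of $m$ vertices. An integer basis of the dependences, padded with copies of one vertex, provides such an $m$. Let $F$ be the set of averages of $m$ vertices, with repetition.

**Lemma 12** *If $g_1(r)+g_2(r')$ depends only on $r+r'$ for $r,r'\in F$, then it is an affine function of $r+r'$.*

Proof: Exchanging $r$ and $r'$ shows that $g_1-g_2$ is constant. So $g_1(r)+g_1(r')$ depends only on $r+r'$. Regard $g_1$ as a function of multisets of $m$ vertices. Replacing one copy of a given vertex by another given vertex then changes $g_1$ by the same amount in every multiset. Hence $g_1$ is a sum of values attached to the vertices. These values respect all equalities between $m$-term sums. They therefore respect all affine dependences, and come from an affine function. □

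The tree $T_8$ has a center $A_0$ adjacent to $A_1$, $A_2$ and a leaf $L_0$. For $i=1,2$, agent $A_i$ has two leaves $L_{i1},L_{i2}$. The inputs range over a full product:

| agent | input |
|---|---|
| $A_0$ | a mode, *live* or *drill* |
| $A_1,A_2$ | none |
| $L_{ij}$ | a vector $s_{ij}\in F$ and a bit $\kappa_{ij}$ |
| $L_0$ | a string $\beta\in\{0,1\}^K$ |

Put $s_i=(s_{i1},s_{i2})$ and $\bar s_i=(s_{i1}+s_{i2})/2$. Say that $s$ blocks $k=(k_1,k_2)\in K$ if $\bar s_1$ blocks $k_1$ or $\bar s_2$ blocks $k_2$. Every agent may learn the whole input, with four exceptions, in which $i,j\in\{1,2\}$.

- **R1.** In live mode, $A_0$ may learn of $s$ only $\bar s_1,\bar s_2$, and may not learn $\beta_k$ when $s$ blocks $k$.
- **R2.** In live mode with $\beta$ all ones, $A_i$ may not learn $\kappa_{i1},\kappa_{i2}$.
- **R3.** In drill mode, $A_i$ may not learn $s_{ij}$ when $\kappa_{i,3-j}=1$.
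- **R4.** When $\kappa$ and $\beta$ are all zero, $L_{ij}$ may not learn the mode.

Each exception is triggered by facts that the agent may learn, so the rules define partitions.

For $b\in\{0,1\}$, let $x^{s,b}$ be the live input with vectors $s$, with $\kappa=0$, and with every $\beta_k=b$. Consider the condition:

> $(*)$ There are protocols with leakage tending to 0 in which, on every $x^{s,b}$, agent $A_0$ outputs $b$ with probability tending to 1.

**Proposition 13** *Condition $(*)$ holds if and only if the machine runs forever.*

The next two subsections prove the two directions.

### 7.2 A protocol when the machine runs forever

Fix a bimartingale from Proposition 8(1), and divide time into $N+2$ equal periods. The leaves $L_{ij}$ are questioned at fixed steps within a period.

**Algorithm 2 (SampleUnderCover)**

1. *Beforehand, $A_0$ draws $t$ uniformly from $\{1,\dots,N\}$ and sends $t$ and the mode to $A_1,A_2$. Each of these secretly chooses one of its two leaves uniformly.*
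2. *In drill mode, $A_i$ asks its unchosen leaf for its bit in period $t$. If the bit is 0, it asks the chosen leaf for its vector in period $t+1$.*
3. *In live mode, $A_i$ asks the chosen leaf for its vector $r_i$ in period $t+1$. In the same period, $A_1$ and $A_2$ walk down the bimartingale, with $A_0$ relaying. Where factor $i$ moves from $a$ to $a'$ with probability $\lambda$, agent $A_i$ takes that move with probability*
$$\lambda\,\frac{1+\langle a',r_i\rangle}{1+\langle a,r_i\rangle}.$$
4. *If the walk ends at $k\in K$, then $A_0$ asks $L_0$ for $\beta_k$ and outputs it. If it is 0, $A_0$ says so, and each $A_i$ asks its unchosen leaf for its bit in period $t+2$.*

The numbers in step 3 are nonnegative because $r_i\in\Omega^\circ$. They sum to 1 because $a$ is the mean of the $a'$. A point with zero denominator is never reached.

Consider a path of probability $\lambda$ in the bimartingale, ending at $(a_1,a_2)$. Averaged over the secret choices, the agents follow it with probability
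$$\lambda\,(1+\langle a_1,\bar s_1\rangle)(1+\langle a_2,\bar s_2\rangle).$$
This depends only on the averages, and it vanishes at a blocked target. So R1 holds exactly. The factors are bounded, so the probability of missing $K$ can be made less than any $\eta>0$ on all live inputs. Rules R2 and R3 hold exactly by construction.

On the inputs in R4, a chosen leaf has the same history in both modes. An unchosen leaf receives the same question two periods later in live mode, unless the walk misses $K$. The leakage is at most $2/N+\eta$, and $(*)$ follows.

### 7.3 Every protocol runs the machine

Assume $(*)$. By Proposition 6, we may take the protocols to be polled. All terms $o(1)$ refer to this sequence of protocols. Unless stated otherwise, the input is an arbitrary $x^{s,0}$.

Let $\theta$ be the step at which $A_0$ first questions $L_0$. The run up to and including that question does not depend on $\beta$. Since $A_0$ distinguishes $x^{s,0}$ from $x^{s,1}$, the question is asked with probability $1-o(1)$. If it is not asked, let $\theta$ be the end of the run.

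*Step 1: the center selects an unblocked target.* The question is a nontrivial partition of the cube $\{0,1\}^K$. It therefore separates two strings that differ in one coordinate. Choose such a pair by a fixed rule, and call the coordinate $\mathbf k\in K$. If there is no question, let $\mathbf k$ be a fixed element of $K$. By R1, (S) and a union bound over pairs of strings,
$$P(s\text{ blocks }\mathbf k)=o(1).\tag{4}$$

*Step 2: each branch questions at least one leaf.* Let $D_{ij}$ be the event that $L_{ij}$ is questioned before $\theta$. Fix $k\in K$. The probability that $\mathbf k=k$ while neither $D_{i1}$ nor $D_{i2}$ occurs does not depend on $s_i$. Take $s_i=(r,r)$ with $r$ blocking $k_i$. By (4), that probability is $o(1)$. Summing over $k$ gives
$$P(D_{i1}\cup D_{i2})=1-o(1).$$

*Step 3: no branch questions both leaves.* Call a question to $L_{ij}$ a *probe* if it separates two elements of $F\times\{0\}$. Let $Q_{ij}$ be the event that the first question to $L_{ij}$ is a probe.

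In drill mode, consider the very first question that $A_i$ asks either leaf. Its law does not depend on the inputs of those two leaves. Set $\kappa_{i,3-j}=1$ and apply R3 and (S) to each pair in $F\times\{0\}$. This shows that the question is a probe of $L_{ij}$ with probability $o(1)$. Hence $Q_{i1}\cap Q_{i2}$ has probability $o(1)$, and
$$P(Q_{i1})+P(Q_{i2})\le1+o(1).$$
Each $Q_{ij}$ is visible to $L_{ij}$. By R4, the inequality therefore holds on $x^{s,0}$ too.

In live mode, the law of the first question to $L_{ij}$ does not depend on that leaf's input. Take $\beta$ all ones. By R2 and (S), the probability that this question separates $(r,0)$ from $(r,1)$ for some $r\in F$ is $o(1)$. A first question that separates no such pair must be a probe. The run before $\theta$ does not depend on $\beta$, so $P(D_{ij}\setminus Q_{ij})=o(1)$ on $x^{s,0}$.

Thus $P(D_{i1})+P(D_{i2})\le1+o(1)$. Together with Step 2, this gives
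$$P(D_{i1}\cap D_{i2})=o(1).\tag{5}$$

*Step 4: the center's beliefs.* Choose a law on $F$ with full support and mean 0, which exists because 0 is interior to $\Omega^\circ$. Draw the four vectors independently from it. For a history $h$ of $A_0$ up to any step no later than $\theta$,
$$P(h\mid s)=w(h)\,\ell_1(h,s_1)\,\ell_2(h,s_2).$$
Here $w$ is the product of the probabilities of the messages of $A_0$. The factor $\ell_i$ is the corresponding product for the agents of branch $i$, summed over the messages internal to that branch.

Let $\rho_i$ be the function $\ell_i(h,\cdot)$ divided by its prior mean. It is the density of the posterior of $s_i$ with respect to the prior, so it is a martingale bounded independently of the protocol. It changes only when $A_i$ speaks to $A_0$. Hence $(\rho_1,\rho_2)$, stopped at $\theta$, is a bimartingale starting from the constant functions 1. Its end point has three properties.

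- The terms of $\ell_i$ in which at most one leaf was questioned add up to a function of the form $g_1(s_{i1})+g_2(s_{i2})$. By (5), the other terms contribute $o(1)$ to the expected $\ell^1$ norm of $\rho_i$.
- By R1, $E|\rho_i(s_i)-\rho_i(s_i')|=o(1)$ whenever $\bar s_i=\bar s_i'$.
- By (4), $E[\rho_i(s_i)\,1\{\bar s_i\text{ blocks }\mathbf k_i\}]=o(1)$ for each fixed $s_i$.

Pass to a subsequence along which $(\rho_1,\rho_2,\mathbf k)$ converges in law. In the limit, the first two properties and Lemma 12 show that $\rho_i$ is almost surely an affine function of $\bar s_i$. Its prior mean is 1 and that of $\bar s_i$ is 0. So $\rho_i=1+\langle a_i,\bar s_i\rangle$ for some $a_i$.

By the third property, $1+\langle a_i,r\rangle=0$ for every $r\in F$ that blocks $\mathbf k_i$. These $r$ span $\mathbb R^d$, so $a_i=\mathbf k_i$.

Choose a linear map $\Pi:\mathbb R^{F\times F}\to\mathbb R^d$ that sends each function $c+\langle a,\bar s_i\rangle$ to $a$. For each protocol, $(\Pi\rho_1,\Pi\rho_2)$ is a bimartingale from $(0,0)$. Its cost tends to 0 along the subsequence. Hence $(0,0)\in Z$, and the machine runs forever by Proposition 8. This proves Proposition 13. □

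### 7.4 Standard tasks and the d-sepset condition

The policy above permits more than it requires. The next lemma closes that gap.

**Lemma 14** *For any policy there are maps $g_i$, constant on the blocks of $\mathcal P_i$, with the following properties.*

1. *The task in which $A_i$ outputs $g_i(x)$ and may learn only $(x_i,g_i(x))$ is statistically private.*
2. *If $g_i(x)=g_i(x')$, then $x_i=x_i'$, and the distance between the histories of $A_i$ on $x$ and $x'$ tends to 0 along every sequence of protocols whose leakage under the policy tends to 0.*

Proof: The conclusion of (2) defines an equivalence relation that contains $\sim_i$. Let $g_i(x)$ be the class of $x$.

Consider an agent and an inequivalent pair with $x_i=x'_i$. There are protocols of arbitrarily small leakage that keep the two histories a fixed positive distance apart. For every such agent and pair, run $r$ independent copies of such a protocol with leakage at most $r^{-2}$.

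As $r\to\infty$, the distance between the histories for every such pair tends to 1. So each agent finds its class by maximum likelihood, with error tending to 0. The total leakage under the policy is $O(1/r)$. By the definition of the classes, the distance between histories within each class tends to 0. □

**Theorem 15** *The following problems are undecidable, and their yes-instances are not recursively enumerable.*

1. *Given the table of a function on a product of eight finite sets, decide whether its standard task is statistically private on $T_8$.*
2. *On a fixed hypertree of ten agents, given finite sets of possible local DAGs and a policy, decide whether verifying the d-sepset condition is statistically private.*

Proof: The two-counter machines that run forever from empty counters are not recursively enumerable (Minsky, 1967). By Proposition 13, it suffices to compute, for each problem, a finite list of instances that contains a yes-instance exactly when $(*)$ holds. Let $X$ be the input set of Section 7.1.

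(1) List all tuples of maps $g_i:X\to\mathbb Z_{|X|}$, one per agent, such that $g_i$ is constant on the blocks of $\mathcal P_i$ and $g_0(x^{s,0})\ne g_0(x^{s',1})$ for all $s,s'$. Give each agent an extra input $\xi_i\in\mathbb Z_{|X|}$, and put
$$f(x,\xi)=\big(g_i(x)+\xi_i\big)_i.$$

If $(*)$ holds, then the tuple of Lemma 14, with its classes numbered, is on the list. The agents compute the $g_i$ and broadcast the masked values. This is a statistically private computation of $f$.

Conversely, suppose a listed $f$ is statistically private. Run its protocols with masks chosen uniformly by the agents. For $x\sim_i x'$, couple the masks by $\xi'_j=\xi_j+g_j(x)-g_j(x')$. Then $\xi'_i=\xi_i$ and the values of $f$ agree, so the leakage under the policy tends to 0. Agent $A_0$ recovers $g_0(x)$, which gives $(*)$.

(2) List all maps $\varphi:X\to\{0,1\}$ that are constant on the blocks of $\mathcal P_0$ and satisfy $\varphi(x^{s,b})=b$. By Lemma 14, $(*)$ holds exactly when $A_0$ can compute some listed $\varphi$ with vanishing error and leakage.

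Attach to $A_0$ two new leaves $B_0,B_1$ holding bits $\omega_0,\omega_1$. Put one public node on each link. Let each local DAG contain a private child of all its public nodes, followed by a private path whose length encodes the agent's input. Give the node shared by $A_0$ and $B_j$ a private parent in $A_0$, and also one in $B_j$ when $\omega_j=1$. The union is a connected DAG, and the d-sepset condition holds exactly when $\omega=(0,0)$. All agents must output this verdict.

The new leaves may learn everything. Agent $A_0$ may additionally learn $\omega_{\varphi(x)}$, and the other bit only when $\omega_{\varphi(x)}=0$. The remaining agents may additionally learn both bits.

If $A_0$ can compute $\varphi$, it asks $B_{\varphi(x)}$, asks the other new leaf if the answer is 0, and announces the verdict. The error and leakage tend to 0.

Conversely, take polled protocols for the verdict. The law of which new leaf, if any, is questioned first does not depend on $\omega$. By correctness, one is questioned with probability $1-o(1)$. By (S) at $\omega=(1,1)$, it is $B_{\varphi(x)}$ with probability $1-o(1)$. Fix $\omega=(0,0)$ and let $A_0$ simulate the new leaves. It then computes $\varphi$ on $T_8$ with vanishing error and leakage. □

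## 8 Complexity

Each iteration of **PropagatePermittedKnowledge** strictly refines a partition, so at most $(n+1)(|X|-1)$ messages are sent. Each operation $\wedge$ is a connected components computation. Perfect privacy is therefore decidable, on every connected network, in time polynomial in $n$ and $|X|$. Note that $|X|$ counts the possible joint inputs, and can be exponential in the size of the local DAGs.

For statistical privacy on $T_8$, even the unavoidable loss has no effective bound. Suppose we could compute, from the size of a table, a rational $\varepsilon>0$ such that no protocol for a function that is not statistically private has error and leakage below $\varepsilon$. Searching the protocols with rational probabilities would then enumerate the statistically private functions, contrary to Theorem 15.

## 9 Conclusion

We asked when agents on a hypertree can complete a finite task within a disclosure policy. If the policy must be met exactly, it suffices for each agent to pass on repeatedly whatever it knows that its neighbor may learn. Randomization adds nothing. If an arbitrarily small leakage is tolerated, agents can also hide when they ask their questions. On a star this leads to a linear program. One level deeper, it can force them to simulate a counter machine.

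The undecidability concerns policies supplied as input, and those in our proof are artificial. It does not prevent the analysis of a particular policy. We have not treated colluding or dishonest agents, and we do not know the smallest tree on which the problem is undecidable.
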